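\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\err}{err}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bigO}{\mathcal{O}}
\newcommand*\diff{\mathop{}\!\mathrm{d}}

\title{The Random Subset Sum Problem over Any Large Family of Subsets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lueker's theorem states that the subset sums of $n$ independent uniform variables approximate every point of an interval with an error exponentially small in $n$. We consider the problem in which only the members of a prescribed family of $N$ subsets may be used. For every family with $\log N \gg \log^2 n$, we show that, with any desired constant probability, the error is $\bigO(\sqrt n \log N/N)$ throughout some interval of length $2$. For perfect matchings of complete bipartite graphs, spanning trees and Hamilton cycles of complete graphs, and all families of size $2^{n-o(n)}$, the interval can be taken to be $[-1,1]$.

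These results follow from a local theorem, which holds for independent weights with polynomially bounded first moments and densities of polynomially bounded variation. With high probability, the error is at most $(1+o(1))\log D/(2D)$ at every target where the local density $D$ of the sums satisfies $\log D \gg \log^2 n$ and is at least an inverse-polynomial fraction of the number of sums below the target. This is the error achieved by independent random points of the same density, and no smaller constant works for all families.
\end{abstract}

\section{Introduction}

In the \emph{Random Subset Sum Problem (RSSP)}, we draw independent real weights $X_1,\dots,X_n$ and look for a set $S\subseteq[n]$ whose weight
\[
w(S)=\sum_{i\in S}X_i
\]
is close to a target $z$. The basic result on the problem is due to Lueker \cite{Lue98}. We quote it in the form given by Da Cunha, D'Amore, Giroire, Lesfari, Natale and Viennot \cite{dC22}, who found an elementary proof.

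\begin{theorem}[Lueker, 1998]\label{thm:lueker}
There is a constant $C$ with the following property. If $\eps\in(0,1/3)$, $n\ge C\log(1/\eps)$, and the weights are uniform over $[-1,1]$, then, with probability at least $1-\eps$, every $z\in[-1,1]$ lies within $\eps$ of $w(S)$ for some $S\subseteq[n]$.
\end{theorem}

This theorem and its variants underlie proofs of the Strong Lottery Ticket Hypothesis \cite{PRN20} and bounds on the integrality gap of random integer programs \cite{BDHT22}. Often, however, not every subset is available. A pruning mask may have to be sparse or follow a pattern, and the feasible solutions of an optimisation problem may be the matchings or the spanning trees of a graph.

Constraints break the known arguments. The proofs in \cite{Lue98,dC22} use that the values approximated with $t+1$ weights form the union of a set with a random translate of \emph{itself}. This fails once earlier choices determine whether the next weight may be used. The proofs in \cite{BdC22,NFG24} amplify a second moment estimate over disjoint blocks of weights, so they need many admissible sets inside each block. Without amplification, Chebyshev's inequality and a union bound over the targets cannot give an error below about $N^{-1/2}$ for a family of $N$ sets.

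We show that, under two mild conditions on the target, a constraint costs no more than the number of sums it removes. Given a family $\F$ of subsets of $[n]$ and a length $h>0$, define the \emph{error}, the \emph{local density} and the \emph{rank} at $z$ by
\begin{gather*}
\err(z)=\min_{S\in\F}|z-w(S)|,\qquad
D(z)=\frac1h\,\#\Bigl\{S\in\F:|z-w(S)|\le \frac h2\Bigr\},\\
R(z)=\#\{S\in\F:w(S)\le z\}.
\end{gather*}
Our benchmark is a sample of $Z$ independent uniform points in an interval of length $h$. Its largest gap is $(1+o(1))h\log Z/Z$ \cite{Lev39}, where logarithms are natural. The weights of the members of $\F$ may be exponentially many, and they have only $n$ degrees of freedom. Nonetheless, they meet this benchmark.

\begin{theorem}\label{thm:main}
For every integer $K\ge1$ and every $\eta\in(0,1)$ there is a constant $C$ such that the following holds for $n\ge C$ and $h=n^{-42K-85}$. Let $X_1,\dots,X_n$ be independent, with $\E|X_i|\le n^K$ and with densities of total variation at most $n^K$. Let $\F$ be any fixed family of subsets of $[n]$. Then, with probability at least $1-n^{-K}$, every $z\in\R$ with
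\begin{equation}\label{eq:regular}
D(z)\ge\max\Bigl\{e^{C\log^2n},\ \frac{R(z)}{n^K}\Bigr\}
\end{equation}
satisfies
\[
\err(z)\le(1+\eta)\,\frac{\log D(z)}{2D(z)}.
\]
\end{theorem}

Condition \eqref{eq:regular} holds at almost all of the sums, even among those close to the minimum. Indeed, suppose that the weights lie in $[-1,1]$, and let $M\ge n^Ke^{C\log^2n}$. Cut $[-n,n]$ into cells of length $h/2$. If one of the $M$ smallest sums violates \eqref{eq:regular}, then its cell contains fewer than $hM/n^K$ sums. Hence at most $4Mn^{1-K}$ of the $M$ smallest sums violate it.

For uniform weights we obtain statements of the same shape as Theorem~\ref{thm:lueker}. Write $d(S,T)$ for the size of the symmetric difference of $S$ and $T$.

\begin{theorem}\label{thm:uniform}
Let the weights be independent and uniform over $[-1,1]$. Let $\F=\F_n$ be a family of $N$ subsets of $[n]$, with $\log N/\log^2n\to\infty$. For independent uniform $S,T\in\F$, put $\Delta=\E d(S,T)$, which is at most $n/2$.
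\begin{enumerate}
\item[(a)] Fix $p\in(0,1)$. For $n$ large, with probability at least $1-p$ there is an interval of length $2$ throughout which
\[
\err(z)\le C\sqrt{\frac{\Delta}{p}}\;\frac{\log N}{N},
\]
where $C$ is an absolute constant.
\item[(b)] Suppose also that $d(S,T)/\Delta\to1$ in probability, that $\Pr[d(S,T)\le\Delta/2]=o(1/\Delta)$, and that $\E|S\cap T|=\bigO(\Delta)$. Let $\mu$ be the average of $w$ over $\F$. Then $\E\mu^2=\E|S\cap T|/3$ and, with probability $1-o(1)$,
\[
\max_{z\in[-1,1]}\err(z)\le(1+o(1))\sqrt{\frac{\pi\Delta}{12}}\;e^{3\mu^2/\Delta}\;\frac{\log N}{N}.
\]
\item[(c)] For some families, the bound in (b) is an asymptotic equality with probability $1-o(1)$. Likewise, the factor $1+\eta$ in Theorem~\ref{thm:main} cannot be replaced by a constant smaller than $1$.
\end{enumerate}
\end{theorem}

The interval in (a) must be allowed to depend on the weights, since all members of $\F$ may share a large common part. Part (b) covers the following cases.
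\begin{itemize}
\item The perfect matchings of $K_{k,k}$, the spanning trees of $K_k$, and the Hamilton cycles of $K_k$. In each case the members have a common size $k+\bigO(1)$, and $\E|S\cap T|^2=\bigO(1)$. The error is thus at most $(\sqrt{\pi/6}+o(1))\,k^{3/2}\log k/N$, where $N$ is $k!$, $k^{k-2}$ and $(k-1)!/2$, respectively.
\item Every family with $N\ge2^{n-o(n)}$. The hypotheses hold with $\Delta\sim n/2$, by Hoeffding's inequality.
\item The sets of size $k$, for $\log^2n\ll k\le n/2$, by Hoeffding's inequality for sampling without replacement. Here $\log\binom nk\ge(1+o(1))\log(1/\eps)$ suffices for error $\eps$. The result of \cite{NFG24} for simultaneous targets asks for $\log\binom nk$ of order $\log^2(k/\eps)$, though it has failure probability $\eps$.
\end{itemize}

Two limitations should be noted. Our failure probabilities are not exponentially small, unlike the one in Theorem~\ref{thm:lueker}. Also, we prove that the constant is optimal over all families, and not for each one. For an individual family, the pigeonhole principle shows that Theorem~\ref{thm:main} overestimates the largest error near $z$ by a factor $\bigO(\log D(z))$ at most.

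The closest result we know for arbitrary families concerns finite fields. Alon, Dietzfelbinger, Miltersen, Petrank and Tardos \cite{ADM99} showed that a random linear map to $\mathbb F_2^t$ is likely to be surjective on any given set of size $Ct2^t$; see \cite{Lun26} for recent progress. Their proof reveals the kernel one vector at a time. Like the proof of Erd\H os and R\'enyi \cite{ER65} for subset sums in groups, it rests on the fact that adding a random translate squares the uncovered proportion in expectation. Over the reals, Bauke and Mertens \cite{BM04} conjectured that random linear costs have locally Poisson statistics, and attributed this to the least significant digits of the weights. Their conjecture was proved for several models in \cite{BCMN09,BK06}. Those results concern one window containing a bounded number of sums on average, whereas we must rule out an empty window among exponentially many.

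Our argument keeps the outline of \cite{dC22}. We reveal the weights one by one, follow the volume of the approximated values through two phases, and stop when the remaining volume is too small to contain a gap. The main change is that the recurrence runs on the decision tree of $\F$. Two \emph{different} subfamilies meet at each node, and a fresh weight shifts one against the other, so their uncovered proportions multiply in expectation. For small subfamilies we estimate these proportions by moments, sorting tuples by rank as in \cite{BCMN09,BK06}. The counting hypothesis assumed in \cite{BK06} is replaced by an inequality of Kane and Tao \cite{KT17}, which holds for every family. For large subfamilies we cut the tree into few paths and apply Markov's inequality only once per path.

\section{Our argument}

Most of the work concerns weights that are uniform over $[0,1]$, with an arbitrary constant added to the weight of each set. Section~\ref{sec:together} reduces Theorem~\ref{thm:main} to this case by conditioning on the leading digits of the weights.

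\subsection{Preliminaries}

Fix $\eta\in(0,1/4]$ and a sufficiently large constant $C_0=C_0(\eta)$. Let $q\ge n\ge2$ be integers, and suppose that
\[
|\F|\le N,\qquad e^{C_0\log^2q}\le N\le2^n.
\]
In particular, $n$ is large. Let $U_1,\dots,U_n$ be independent and uniform over $[0,1]$, let $c\colon\F\to\R$ be any function, and put
\[
w(S)=c(S)+\sum_{i\in S}U_i.
\]
We use the parameters
\[
h=q^{-10},\qquad\delta=q^{-20},\qquad g=N^{-1/10},\qquad\Lambda=\frac{120}{\eta}\log q.
\]
Implied constants may depend on $\eta$, but not on $C_0$. Thus a factor $e^{\bigO(\log^2q)}$ is smaller than any fixed positive power of $N$ that we need. For a subset of $\R$, we write $|\cdot|$ for Lebesgue measure. Our goal is the following.

\begin{proposition}\label{prop:core}
In this setting, with probability $1-\bigO(1/q)$, every $x\in[-q,q]$ with $D(x)\ge N/q$ satisfies
\[
\err(x)\le(1+8\eta)\frac{\log N}{2D(x)}.
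\]
\end{proposition}

We first show that the density of the sums varies slowly. Fix a smooth even probability density $\kappa$ supported in $[-1,1]$, and let $\kappa_g(x)=\kappa(x/g)/g$. For $A\subseteq\F$, put
\[
\rho_A(x)=\sum_{S\in A}\kappa_g(w(S)-x).
\]

\begin{lemma}\label{lem:smooth}
If $|A|\ge N^{1/2}$, then $\E\|\rho_A'\|_\infty=\bigO(|A|)$.
\end{lemma}
\begin{proof}
The characteristic function of each weight has modulus at most $\min\{1,2/|\xi|\}$. At most $(n+1)^4$ sets lie within distance $4$ of a given set. Expanding the square, we get
\[
\E\Bigl|\sum_{S\in A}e^{i\xi w(S)}\Bigr|^2\le(n+1)^4|A|+|A|^2\min\{1,2/|\xi|\}^5.
\]
By Fourier inversion and the Cauchy--Schwarz inequality,
\begin{align*}
\E\|\rho_A'\|_\infty
&\le\int|\xi|\,|\hat\kappa(g\xi)|\Bigl((n+1)^2|A|^{1/2}+|A|\min\{1,2/|\xi|\}^{5/2}\Bigr)\diff\xi\\
&=\bigO\bigl(n^2g^{-2}|A|^{1/2}+|A|\bigr).
\end{align*}
Finally, $n^2g^{-2}\le N^{1/4}\le|A|^{1/2}$.
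\end{proof}

Such a bound lets us pass between $\rho_A$ and counts of sums. Suppose that $\|\rho_A'\|_\infty\le LN$ for some $L\ge1$. As $\int\rho_A\le N$, we also have $\|\rho_A\|_\infty\le LN$. The number of sums in an interval $I$ lies between the integrals of $\rho_A$ over $I$ shortened and $I$ extended by $g$ at each end. Therefore, whenever $I\subseteq[x-s,x+s]$,
\begin{equation}\label{eq:count}
\#\{S\in A:w(S)\in I\}=|I|\,\rho_A(x)+\bigO\bigl(LN(s^2+g)\bigr).
\end{equation}

\paragraph{The tree.}
For $0\le t\le n$, group the members of $\F$ by their intersection with $\{t+1,\dots,n\}$. The non-empty groups are the \emph{nodes of level $t$}; nodes of different levels are regarded as distinct. The root $\F$ has level $n$, and the nodes of level $0$ are singletons. A node of level $t\ge1$ splits into one or two children of level $t-1$, according to whether a set contains $t$.

Call a node \emph{large} if it has at least $N^{0.99}$ members. The sizes of all nodes add up to at most $(n+1)N$. So there are at most $(n+1)N^{0.01}$ large nodes and, by Lemma~\ref{lem:smooth} and Markov's inequality, with probability $1-\bigO(1/q)$,
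\begin{equation}\label{eq:smooth}
\|\rho_A'\|_\infty\le q^2N\qquad\text{for all large nodes }A.
\end{equation}

\paragraph{Loads.}
Write $U_i=\delta(J_i+\theta_i)$, where $J_i$ is an integer and $\theta_i\in[0,1)$. All these variables are independent, and each $\theta_i$ is uniform. The coarse weight $\bar w(S)=c(S)+\delta\sum_{i\in S}J_i$ is within $n\delta$ of $w(S)$.

We consider locations and widths in the finite sets
\[
z\in\delta\Z\cap[-q,q],\qquad
\eps\in\mathcal E=\bigl\{(1+\eta)^jh/N:j=0,1,\dots\bigr\}\cap(0,q^3/N].
\]
We call $(z,\eps)$ a \emph{grid pair}. Note that $\mathcal E$ has $\bigO(\log q)$ elements. For a given grid pair, we say that $A$ \emph{covers} $x$ if $|w(S)-x|\le\eps/2$ for some $S\in A$, and we define the \emph{load} of a node by
\[
\lambda_A=\frac{\eps}{h}\,\#\Bigl\{S\in A:|\bar w(S)-z|\le\frac h2\Bigr\}.
\]
Loads depend only on $J=(J_1,\dots,J_n)$, and the load of a node of positive level is the sum of the loads of its children. Apply \eqref{eq:count} with $L=q^2$ to the intervals of lengths $h\pm2n\delta$ centred at $z$. Under \eqref{eq:smooth}, this gives
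\begin{equation}\label{eq:load}
\lambda_A=\eps\rho_A(x)+\bigO(q^{-4})\qquad\text{for all large $A$ and all }|x-z|\le h.
\end{equation}

\subsubsection{Expected behaviour}

Fix a grid pair. Call a node \emph{heavy} if its load exceeds $\Lambda$, and \emph{light} otherwise. Singletons are light. For each node of positive level, select a \emph{principal} child by a rule that depends only on $J$, taking a heavy child whenever there is one. Following principal children from $A$ leads to a single set $S_A\in A$. Put
\[
s_A=\delta\sum_{i\in S_A}\theta_i\in[0,n\delta],\qquad
V_A=\{x\in\R:A\text{ does not cover }x+s_A\}.
\]
Let $\G_t$ be the $\sigma$-field generated by $J$ and $\theta_1,\dots,\theta_t$. If $A$ has level $t$, then all its members agree with $S_A$ beyond $t$. Hence the differences $w(S)-s_A$ for $S\in A$, and with them the set $V_A$, are $\G_t$-measurable. This is the purpose of the shift $s_A$.

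We measure $V_A$ in windows that shrink as the level grows. For $A$ of level $t$, let
\[
W_t=\{x:|x-z|\le(n-t+2)n\delta\},\qquad
u_A=\max_{I}\frac{|V_A\cap I|}{\delta},
\]
where $I$ ranges over the intervals of length $\delta$ contained in $W_t$.

\begin{lemma}\label{lem:step}
Let $A$ be a node of level $t$ with principal child $A'$ and another child $A''$. For every fixed interval $W\subseteq W_t$,
\[
\E\bigl[\,|V_A\cap W|\bigm|\G_{t-1}\bigr]\le u_{A''}\,|V_{A'}\cap W|.
\]
\end{lemma}
\begin{proof}
Since $s_A=s_{A'}$, we have the recurrence
\[
\mathbf 1_{V_A}(x)=\mathbf 1_{V_{A'}}(x)\;\mathbf 1_{V_{A''}}(x+s_{A'}-s_{A''}).
\]
The sets $S_{A'}$ and $S_{A''}$ agree beyond $t$ and differ at $t$. So $s_{A'}-s_{A''}$ equals $\pm\delta\theta_t$ plus a $\G_{t-1}$-measurable term, and it has modulus at most $n\delta$. Given $\G_{t-1}$, for each $x\in W_t$ the point $x+s_{A'}-s_{A''}$ is therefore uniform on an interval of length $\delta$ contained in $W_{t-1}$. It lies in $V_{A''}$ with probability at most $u_{A''}$. Integrating over $x\in V_{A'}\cap W$ proves the claim.
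\end{proof}

Loads add while uncovered proportions multiply, which suggests that $u_A$ is at most about $e^{-\lambda_A}$. We prove this for light nodes in Section~\ref{sec:light}, and carry it up to the root in Section~\ref{sec:heavy}.

\subsection{Growth of the volume up to load \texorpdfstring{$\Lambda$}{Lambda}}\label{sec:light}

We identify sets with their indicator vectors in $\R^n$. The obstacle to a moment computation is the presence of linear relations among the members of $\F$. To bound their number we use the following inequality of Kane and Tao \cite[Theorem 7]{KT17}: for every $A\subseteq\{0,1\}^n$,
\begin{equation}\label{eq:KT}
\#\{(S_1,S_2,S_3,S_4)\in A^4:S_1+S_2=S_3+S_4\}\le|A|^{\log_26}.
\end{equation}
We also use that a subspace of dimension $\ell$ contains at most $2^\ell$ points of $\{0,1\}^n$, since some $\ell$ coordinates determine its elements.

\begin{lemma}\label{lem:rank}
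For $\ell<m$, at most $2^{\bigO(m^2)}N^{\ell-1/5}$ ordered $m$-tuples of distinct non-empty members of $\F$ have rank $\ell$.
\end{lemma}
\begin{proof}
Choose a basis within the tuple, and one further member. This member, together with some $s-1$ members of the basis, forms a minimal dependent set $T_1,\dots,T_s$. Thus $\sum_jb_jT_j=0$ for some non-zero integers $b_j$. Two distinct non-zero binary vectors are independent, so $s\ge3$. Up to scaling, the relation is determined by the restriction of the $T_j$ to some $s-1$ coordinates. Hence there are at most $2^{s^2}$ possible relations.

Let $f(\xi)=\sum_{S\in\F}e^{2\pi i\langle\xi,S\rangle}$ on the torus $(\R/\Z)^n$. Multiplication by a non-zero integer preserves the uniform measure on the torus. By H\"older's inequality and \eqref{eq:KT}, the number of solutions of a given relation is
\[
\int\prod_{j=1}^sf(b_j\xi)\diff\xi\le\int|f|^s
\le N^{s-3}\Bigl(\int|f|^2\Bigr)^{1/2}\Bigl(\int|f|^4\Bigr)^{1/2}
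\le N^{s-3+(1+\log_26)/2}\le N^{s-6/5}.
\]
The rest of the basis can be chosen in at most $N^{\ell-s+1}$ ways, and every other member in at most $2^\ell$ ways. The positions of these members within the tuple contribute a factor $2^{\bigO(m)}$.
\end{proof}

\begin{lemma}\label{lem:void}
Fix $A\subseteq\F$ and $\eps\in\mathcal E$. With probability at least $1-N^{-1/20}$, every interval $I\subseteq[-2q,2q]$ of length $\delta$ on which $\eps\rho_A\le2\Lambda$ satisfies
\[
|\{x\in I:A\text{ does not cover }x\}|\le\int_Ie^{-\eps\rho_A(x)}\diff x+\delta e^{-2\Lambda}.
\]
\end{lemma}
\begin{proof}
We first remove the empty set from $A$, if it is present. This preserves the hypothesis, does not decrease the left side, and increases the integral by at most $2g$. We account for this at the end.

Let $a=\mathbf 1_{[-\eps/2,\eps/2]}$ and $b=\eps\kappa_g$. Both functions take values in $[0,1]$, vanish outside $[-g,g]$, and have integral $\eps$. Let $e_r^a(x)$ be the $r$-th elementary symmetric polynomial in the numbers $a(w(S)-x)$, $S\in A$, and define $e_r^b(x)$ likewise. Put $r_0=2\lceil10\Lambda\rceil$. Wherever $\eps\rho_A(x)\le2\Lambda$, the Bonferroni inequalities give
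\begin{equation}\label{eq:bonf}
\begin{split}
\prod_{S\in A}\bigl(1-a(w(S)-x)\bigr)&\le\sum_{r=0}^{r_0}(-1)^re_r^a(x),\\
\sum_{r=0}^{r_0}(-1)^re_r^b(x)&\le\prod_{S\in A}\bigl(1-b(w(S)-x)\bigr)+\frac{(2\Lambda)^{r_0+1}}{(r_0+1)!}
\le e^{-\eps\rho_A(x)}+e^{-20\Lambda}.
\end{split}
\end{equation}
The first product is the indicator that $x$ is not covered, so it remains to compare the two sums. Write $\lesssim$ for an inequality up to a factor $e^{\bigO(\log^2q)}$. We claim that, for every fixed interval $I$ with $|I|\le1$ and every $1\le r\le r_0$,
\begin{equation}\label{eq:variance}
\E\Gamma_r(I)^2\lesssim N^{-1/10},\qquad\text{where}\quad\Gamma_r(I)=\int_I(e_r^a-e_r^b)\diff x.
\end{equation}

Let $m=2r$. For $x,x'\in I$, define a function on $\R^m$ by
\[
\Phi(v)=\Bigl(\prod_{j\le r}a(v_j-x)-\prod_{j\le r}b(v_j-x)\Bigr)\Bigl(\prod_{j>r}a(v_j-x')-\prod_{j>r}b(v_j-x')\Bigr).
\]
Then $(r!)^2\E\Gamma_r(I)^2$ is the integral over $x,x'\in I$ of the sum of $\E\Phi(w(S_1),\dots,w(S_m))$ over the tuples in $A^m$ with no repetition inside either half.

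The weights of $\ell$ linearly independent sets have a joint density bounded by $1$. To see this, choose an invertible $\ell\times\ell$ submatrix of their incidence matrix, note that its determinant is a non-zero integer, and condition on the other $U_i$. Consequently, a tuple of rank $\ell$ has $\E|\Phi|\le4\eps^\ell$. Since $m=\bigO(\log q)$, we also have $(\eps N)^\ell\le q^{3m}\lesssim1$. We distinguish four kinds of tuples.

\begin{enumerate}
\item \emph{The two halves share a set.} Then $\Phi$ vanishes at the weights unless $|x-x'|\le2g$. There are at most $2^{m+m^2}N^\ell$ tuples of rank $\ell$, so the total contribution is $\lesssim g$.

\item \emph{The sets are distinct but linearly dependent.} By Lemma~\ref{lem:rank}, the contribution is $\lesssim N^{-1/5}$.

\item \emph{The sets are independent, but become dependent when some $m$ coordinates are deleted.} Choose these coordinates, and the position of a member whose restriction lies in the span of the other restrictions. Given the other members, there are at most $2^{m-1}\cdot2^m$ choices for it. So there are at most $n^mm4^mN^{m-1}$ such tuples, and they contribute $\lesssim1/N$.

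\item \emph{All other tuples.} The incidence matrix now has two invertible $m\times m$ submatrices $M_1,M_2$ on disjoint sets of coordinates. Let $p_j$ be the uniform density on $M_j[0,1]^m$. The joint density $p$ of the $m$ weights is the convolution of $p_1$, $p_2$ and a probability measure. By Cramer's rule, for all $v,y\in\R^m$,
\[
|p(v+y)-p(v)|\le\|p_1\|_\infty\|p_2(\cdot+y)-p_2\|_1\le2\|M_2^{-1}y\|_1\le2m^2(m-1)!\,\|y\|_\infty.
\]
The function $\Phi$ has integral $0$, has $\int|\Phi|\le4\eps^m$, and is supported in a cube of side $2g$. Hence $|\E\Phi|\lesssim\eps^mg$, and the total contribution is $\lesssim g$.
\end{enumerate}
This proves \eqref{eq:variance}.

Put $\gamma=N^{-1/100}$. Consider the $\bigO(q/\gamma)$ intervals $I'\subseteq[-2q,2q]$ of length $\delta-\gamma$ whose left endpoint lies in $\gamma\Z$. By \eqref{eq:variance} and Markov's inequality, the probability that $|\Gamma_r(I')|>\gamma$ for one of them and some $r\le r_0$ is $\lesssim N^{-7/100}$, which is at most $N^{-1/20}$. Suppose that this does not happen. Every interval $I$ as in the statement contains one of the $I'$. Integrating \eqref{eq:bonf} over $I'$ proves the desired inequality with error term
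\[
\delta e^{-20\Lambda}+(r_0+1)\gamma+2g\le\delta e^{-2\Lambda}.\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:light}
With probability $1-\bigO(1/q)$, the bound \eqref{eq:smooth} holds and, for all grid pairs and all light nodes $A$,
\[
u_A\le\exp\bigl(-\lambda_A+\bigO(q^{-4})\bigr).
\]
\end{corollary}
\begin{proof}
If $A$ is not large, then $\lambda_A\le\eps N^{0.99}/h\le q^{-4}$, and the bound follows from $u_A\le1$.

The large nodes do not depend on the weights. By a union bound, with probability $1-\bigO(1/q)$, both \eqref{eq:smooth} and the conclusion of Lemma~\ref{lem:void} hold for all large nodes and all $\eps\in\mathcal E$. Let $A$ be large and light, and let $I\subseteq W_0$ have length $\delta$. Then $I+s_A\subseteq[z-h,z+h]$, and on this interval \eqref{eq:load} gives $\eps\rho_A=\lambda_A+\bigO(q^{-4})\le2\Lambda$. Applying Lemma~\ref{lem:void} to $I+s_A$, we obtain
\[
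u_A\le\exp\bigl(-\lambda_A+\bigO(q^{-4})\bigr)+e^{-2\Lambda}.
\]
The last term is at most $q^{-4}e^{-\lambda_A}$.
\end{proof}

\subsection{Growth of the volume from load \texorpdfstring{$\Lambda$}{Lambda}}\label{sec:heavy}

We need to reach a load slightly above $\log N$, where the uncovered proportion falls below $1/N$. The error terms of the previous section are far too large for this, so we return to Lemma~\ref{lem:step}.

Each use of Markov's inequality costs a power of $q$. We cannot pay this at every node, because the non-principal child may bring very little load. We therefore group the nodes into paths, each of which accounts for a load of at least $\Lambda$, and pay once per path.

\begin{lemma}\label{lem:heavy}
With probability $1-\bigO(1/q)$, every grid pair with $\Lambda<\lambda_\F\le3\log N$ satisfies
\[
u_\F\le2\exp\bigl(-(1-\eta/4)\lambda_\F\bigr).
\]
\end{lemma}
\begin{proof}
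Condition on $J$ and fix such a grid pair. A \emph{head} is either the root or a heavy node that is not a principal child. The \emph{path} of a head is obtained by following principal children down to the first light node. Write it as $A_k,A_{k-1},\dots,A_0$, where $A_k$ is the head and $A_0$ is light. Let $B_j$ be the non-principal child of $A_j$, for $1\le j\le k$. If there is no such child, then $V_{A_j}=V_{A_{j-1}}$, and we set $u_{B_j}=1$.

Every heavy node lies on exactly one path. The node $A_1$ has no heavy child, so the nodes $A_1$ of different paths are disjoint families. Each has load above $\Lambda$. Hence the number $P$ of paths satisfies
\begin{equation}\label{eq:paths}
P\le\lambda_\F/\Lambda\le n.
\end{equation}

Consider one path, and let $W=W_t$, where $t$ is the level of its head. Define
\[
Y_j=\frac{|V_{A_j}\cap W|}{u_{A_0}u_{B_1}\cdots u_{B_j}},\qquad0\le j\le k.
\]
If the denominator vanishes, then so does the numerator, almost surely, and we set $Y_j=0$. As $W$ is tiled by intervals of length $\delta$, we have $Y_0\le|W|\le3q^2\delta$. For $j\ge1$, the denominator of $Y_j$ is measurable at the level of $A_{j-1}$. So Lemma~\ref{lem:step} gives $\E Y_j\le\E Y_{j-1}$. By Markov's inequality, with probability at least $1-3q^{-28}$ we have $Y_k\le q^{30}\delta$, and therefore
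\begin{equation}\label{eq:path}
u_{A_k}\le q^{30}\,u_{A_0}u_{B_1}\cdots u_{B_k}.
\end{equation}
There are $\bigO(q^{22})$ grid pairs, each with at most $n$ paths. Thus \eqref{eq:path} holds for all of them with probability $1-\bigO(q^{-5})$. Different paths use the same variables $\theta_i$, but the union bound is not affected by this.

Call a node \emph{terminal} if it is a light child of a heavy node. Each node on the right of \eqref{eq:path} is either terminal or the head of another path, and each terminal node occurs for exactly one path. Substituting these inequalities into one another, starting from the root, yields
\[
u_\F\le q^{30P}\prod_{A\text{ terminal}}u_A.
\]
The terminal nodes partition $\F$, so their loads add up to $\lambda_\F$. There are at most $2nP\le2q^2$ of them. On the event of Corollary~\ref{cor:light}, using \eqref{eq:paths}, we conclude that
\[
u_\F\le\exp\Bigl(\frac{30\log q}{\Lambda}\lambda_\F-\lambda_\F+\bigO(q^{-2})\Bigr)
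\le2\exp\bigl(-(1-\eta/4)\lambda_\F\bigr).\qedhere
\]
\end{proof}

\subsection{Putting everything together}\label{sec:together}

\begin{proof}[Proof of Proposition~\ref{prop:core}]
Assume \eqref{eq:smooth} and the conclusion of Lemma~\ref{lem:heavy}. Let $x\in[-q,q]$ have $D(x)\ge N/q$. Then $|\F|\ge hN/q$, so the root is large. Since $N/q\le D(x)\le N/h$, there is $\eps\in\mathcal E$ with
\[
(1+2\eta)\log N\le\eps D(x)\le(1+\eta)(1+2\eta)\log N.
\]
Choose a grid location $z$ within $\delta$ of $x$. By \eqref{eq:count} and \eqref{eq:load}, we have $\lambda_\F=\eps D(x)+\bigO(q^{-4})$. Hence $(1+\eta)\log N\le\lambda_\F\le3\log N$, and Lemma~\ref{lem:heavy} gives $u_\F\le2N^{-1-\eta/2}$.

The interval $[z-2\delta,z+2\delta]-s_\F$ lies in $W_n$. So the uncovered points of $[z-2\delta,z+2\delta]$ have measure at most
\[
8\delta N^{-1-\eta/2}<\eta h/N\le\eta\eps.
\]
In particular, some point of $[x,x+\eta\eps]$ is covered. Therefore
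\[
\err(x)\le\Bigl(\frac12+\eta\Bigr)\eps\le(1+\eta)(1+2\eta)^2\frac{\log N}{2D(x)}\le(1+8\eta)\frac{\log N}{2D(x)}.\qedhere
\]
\end{proof}

We now return to the weights $X_i$ and the notation of Theorem~\ref{thm:main}. Proposition~\ref{prop:core} compares the density with the size of the whole family. To compare it with the rank instead, we show that the rank cannot double over a very short distance. The proof adapts the isolation argument of \cite{MVV87,BV06}.

\begin{lemma}\label{lem:doubling}
Let $\tau=n^{-2K-3}$. With probability $1-\bigO(n^{-K-1})$, all $z\in\R$ satisfy
\[
R(z+\tau)\le\max\{2R(z),3\}.
\]
\end{lemma}
\begin{proof}
Almost surely the sums are distinct. For $M\in\{1,2,4,\dots,2^n\}$, let $Z_M$ count the pairs, among the $M$ smallest sums, that are within $\tau$ of each other. If a family has fewer than $M$ members, we take all of them.

Such a pair consists of sets $S,T$ with $i\in T\setminus S$ for some $i$. Then $S$ is among the $M$ members of least weight that avoid $i$, and $T$ is among the $M$ members of least weight that contain $i$. Neither list depends on $X_i$, whose density is at most $n^K/2$. Conditioning on the other weights and summing over $i$ gives $\E Z_M\le n^{K+1}\tau M^2$. So, with probability $1-\bigO(n^{-K-1})$, we have $Z_M<M^2/64$ for all $n+1$ values of $M$.

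Suppose that $j=R(z+\tau)$ is at least $4$ and exceeds $2R(z)$. Take $M$ with $j\le M<2j$. More than $j/2$ of the $M$ smallest sums lie in $(z,z+\tau]$. Thus $Z_M\ge j^2/16\ge M^2/64$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\sigma=n^{-2K-5}$ and $q=n^{4K+8}$, so that $h=\sigma q^{-10}$ and $n\sigma\le\tau/2$. Averaging the density of $X_i$ over each cell of the grid $\sigma\Z$ changes it by at most $\sigma n^K$ in $L^1$. We can therefore construct integer variables $H_i$ and uniform variables $U_i\in[0,1]$, all independent, such that
\begin{equation}\label{eq:coupling}
X_i=\sigma(H_i+U_i)\qquad\text{for all }i
\end{equation}
with probability at least $1-\sigma n^{K+1}$.

Condition on the $H_i$, and let $c(S)=\sum_{i\in S}H_i$. For each power of two $M$ with $e^{C_0\log^2q}\le M\le2^n$, let $\F_M$ consist of the $\min\{M,|\F|\}$ members with the least values of $c$, ties being broken by a fixed rule. Apply Proposition~\ref{prop:core} to each $\F_M$, with $N=M$ and with $\eta/32$ in place of $\eta$. With probability $1-\bigO(n^{-K-1})\ge1-n^{-K}$, all these applications succeed, \eqref{eq:coupling} and the conclusion of Lemma~\ref{lem:doubling} hold, and $\sum_i|X_i|\le n^{2K+2}$.

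Let $z$ satisfy \eqref{eq:regular}. It is within $h$ of a sum, so $|z/\sigma|\le q$. Let $M$ be the least power of two with $M\ge R(z+\tau)$. If $C$ is large enough, then
\[
e^{C_0\log^2q}\le hD(z)\le R(z+\tau)\le M\le4R(z)\le4n^KD(z).
\]
We claim that $\F_M$ contains every $S\in\F$ with $w(S)\le z+\tau/2$. Indeed, every $T$ with $c(T)\le c(S)$ has $w(T)\le w(S)+n\sigma\le z+\tau$, so there are at most $M$ such $T$.

After dividing all weights by $\sigma$, the local density of $\F_M$ at $z/\sigma$ is therefore $\sigma D(z)\ge\sigma M/(4n^K)\ge M/q$. Proposition~\ref{prop:core} gives
\[
\err(z)\le\sigma\Bigl(1+\frac\eta4\Bigr)\frac{\log M}{2\sigma D(z)}.
\]
To finish, note that $\log M\le\log(4n^KD(z))\le(1+\eta/4)\log D(z)$.
\end{proof}

\section{Uniform weights}

To deduce Theorem~\ref{thm:uniform}, we only need to estimate the local density. We use Theorem~\ref{thm:main} with $K=2$. As $\log N/\log^2n\to\infty$, we may let $\eta$ tend to $0$ slowly.

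Let $g=N^{-1/10}$ and $\rho=\rho_\F/N$, a probability density. The weights have characteristic function $\phi(\xi)=\sin\xi/\xi$, so the proof of Lemma~\ref{lem:smooth} applies unchanged. It shows that $\|\rho'\|_\infty\le n$ with probability $1-o(1)$. By \eqref{eq:count}, we then have $D(z)=N(\rho(z)+o(1/n))$ uniformly in $z$. Since $R(z)\le N$, with probability $1-o(1)$,
\begin{equation}\label{eq:rho}
\err(z)\le(1+o(1))\frac{\log N}{2N\rho(z)}\qquad\text{for all $z$ with }\rho(z)\ge\frac1n.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}(a)]
Let $d_0=\lfloor\log N/(2\log(n+1))\rfloor$, which tends to infinity, and let $d_j=2^jd_0$. The proportion of ordered pairs in $\F$ at distance at most $d_0$ is at most $(n+1)^{d_0}/N\le N^{-1/2}$. Let $\pi_j$ be the proportion at distance in $(d_j,d_{j+1}]$, and put
\[
\beta=\max_{j\ge0}\pi_jd_j^{-1/2}.
\]
At least half of the pairs are at distance at most $2\Delta$. Hence
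\[
\frac12-N^{-1/2}\le\sum_{j:\,d_j<2\Delta}\pi_j=\bigO(\beta\sqrt\Delta),
\]
and $\beta=\Omega(\Delta^{-1/2})$.

For $d\ge4$ we have $\int\xi^2|\phi(\xi)|^d\diff\xi=\bigO(d^{-3/2})$. Plancherel's identity thus gives
\[
\E\int(\rho')^2=\bigO\Bigl(N^{-1/2}g^{-3}+\sum_j\pi_jd_j^{-3/2}\Bigr)=\bigO\bigl(N^{-1/5}+\beta/d_0\bigr)=o(\beta).
\]

Next, let $j$ attain the maximum defining $\beta$. Each pair counted by $\pi_j$ has $\E(w(S)-w(T))^2\le d_j$. With probability at least $1-p/2$, the average of these squares is at most $2d_j/p$. In that case, at least half of these pairs have weights within $L=2\sqrt{d_j/p}$ of each other, so
\[
\frac{\pi_j}{2}\le\iint_{|x-x'|\le L+2g}\rho(x)\rho(x')\diff x\diff x'\le4L\int\rho^2.
\]
That is, $\int\rho^2\ge\beta\sqrt p/16$.

Partition $\R$ into intervals $I$ of length $2$, and let $m_I=\inf_I\rho$. For $x\in I$, the Cauchy--Schwarz inequality gives
\[
\rho(x)^2\le2m_I^2+4\int_I(\rho')^2\le2m_I\rho(x)+4\int_I(\rho')^2.
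\]
Integrating over $\R$, we get $\int\rho^2\le2\max_Im_I+8\int(\rho')^2$. Therefore, with probability at least $1-p/2-o(1)$, some $I$ has $m_I\ge\beta\sqrt p/40=\Omega(\sqrt{p/\Delta})$. The claim follows from \eqref{eq:rho}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}(b)]
Let $p_i=\Pr[i\in S]$. Then $\mu=\sum_ip_iX_i$ and $\E\mu^2=\sum_ip_i^2/3=\E|S\cap T|/3$. By the first estimate in the proof of (a), $\Delta\to\infty$. We prove a local form of the projection theorem of Diaconis and Freedman \cite{DF84}: in probability,
\begin{equation}\label{eq:llt}
\sup_{z\in\R}\Bigl|\sqrt\Delta\,\rho(z)-\sqrt{3/\pi}\;e^{-3(z-\mu)^2/\Delta}\Bigr|\longrightarrow0.
\end{equation}
As $\mu^2/\Delta$ is bounded in probability, \eqref{eq:llt} and \eqref{eq:rho} imply the claim.

Let $\psi(t)=N^{-1}\sum_{S\in\F}e^{it(w(S)-\mu)/\sqrt\Delta}$. By Fourier inversion, it suffices to show that
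\begin{equation}\label{eq:fourier}
\int\E\bigl|\psi(t)\hat\kappa(gt/\sqrt\Delta)-e^{-t^2/12}\bigr|\diff t\longrightarrow0.
\end{equation}
The ratio $d(S,T)/\Delta$ is non-negative, has mean $1$ and tends to $1$ in probability, so it does so in $L^1$. It follows that, for all but $o(N)$ sets $S$,
\[
\sum_i(\mathbf 1_{i\in S}-p_i)^2=\E_Td(S,T)-\frac\Delta2=(1+o(1))\frac\Delta2.
\]
Near $0$ we have $\log\phi(\xi)=-\xi^2/6+\bigO(\xi^4)$. For fixed $t$, this yields $\E\psi(t)\to e^{-t^2/12}$ and
\[
\E|\psi(t)|^2=\E\,\phi(t/\sqrt\Delta)^{d(S,T)}\to e^{-t^2/6}.
\]
Hence the integrand in \eqref{eq:fourier} tends to $0$, and so does its integral over any bounded range.

For the tails, we split the pairs at distances $4$ and $\Delta/2$ to get
\[
\E|\psi(t)|\le|\phi(t/\sqrt\Delta)|^{\Delta/4}+o(\Delta^{-1/2})\,|\phi(t/\sqrt\Delta)|^{5/2}+(n+1)^2N^{-1/2}.
\]
Against $|\hat\kappa(gt/\sqrt\Delta)|$, the last two terms integrate to $o(1)$ and $\bigO(n^{5/2}N^{-2/5})$. The integral of the first over $|t|>t_0$ tends to $\int_{|t|>t_0}e^{-t^2/24}\diff t$. Letting $t_0\to\infty$ proves \eqref{eq:fourier}.
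\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}(c)]
Draw $N=\lfloor2^{n/10}\rfloor$ independent uniform subsets of $[n]$. By Hoeffding's and Markov's inequalities, with probability $1-o(1)$ they are distinct and all but an $n^{-2}$ proportion of the pairs are at distance $n/2\pm n^{2/3}$. The hypotheses of (b) then hold. By \eqref{eq:llt}, with probability $1-o(1)$, the number $Z$ of sums in $[-1,1]$ is $(2+o(1))N\rho(0)$, we have $\log Z\sim\log N$, and $D\sim Z/2$ throughout $[-1,1]$.

Given the weights and $Z$, these $Z$ sums are independent and identically distributed. Fix $\eta\in(0,1)$ and cut $[-1,1]$ into $k=\lceil Z/((1-\eta)\log Z)\rceil$ equal cells. By convexity, the expected number of empty cells is at least $k(1-1/k)^Z=Z^{\eta-o(1)}$. The events that two given cells are empty are negatively correlated, since $1-x-y\le(1-x)(1-y)$ for $x,y\ge0$. By Chebyshev's inequality, some cell is empty with probability $1-o(1)$. Its midpoint $z$ has
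\[
\err(z)\ge\frac1k=(1-\eta-o(1))\frac{\log N}{2N\rho(0)}=(1-\eta-o(1))\frac{\log D(z)}{2D(z)}.
\]
Letting $\eta$ tend to $0$ slowly and averaging over the choice of the sets gives deterministic families with this property.
\end{proof}

\end{document}
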